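# TRADING HIDDEN CAUSES FOR ARROWS IN BAYESIAN NETWORKS

Claude

*Autonomous unpublished manuscript*

A Bayesian network that fits its target badly can be repaired in two ways. One can add hidden nodes, or one can add arrows between the nodes already present. [Williamson 2001] calls the first strategy causal extension, and objects that the new nodes need not stand for anything. His two-stage methodology takes the second course, and he maintains that it can make up for what an agent's causal knowledge leaves out. He proves that an extra arrow never hurts, and that the best graph under a complexity constraint is the one of greatest mutual information weight. This leaves open whether the best graph is any good. The usual argument for hidden nodes is that they keep a network small.¹ Can a bounded number of arrows per node do their work?

In this paper I determine when they can. Suppose there are $N$ observed and $h$ hidden variables, each with a bounded number of values. Suppose each observed variable has boundedly many observed parents and at most $k$ hidden ones, where $k\ge2$ is fixed. I measure error by cross entropy per observed variable, in the worst case over such networks and over all target distributions.

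There is a threshold at $h=N^{2/k}$. If $h\le N^{\beta}$ with $\beta<2/k$, all the hidden nodes can be exchanged for a bounded number of arrows per node, at any prescribed positive error. The target need not satisfy any independence assumption. Given an ordering in which observed parents precede their children, the arrows can be found in polynomial time from $O(\log N)$ cases. At and above the threshold no bounded number suffices. For $k\ge3$ and $h=N^\beta$ with $2/k<\beta<1$, the number of parents needed for vanishing error has growth exponent $((k-1)\beta-1)/(k-2)$ in $N$. So as the threshold is crossed, the requirement jumps from a constant to about $\sqrt h$.

I fix notation in §1 and state the theorem in §2. In §3 I show that variables which share sufficiently few causes must contain a small, strongly dependent group. In §4 I turn this into a procedure for adding arrows, and in §5 I construct networks which show that the exponents cannot be improved.

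¹ See [Kwoh & Gillies 1996] and [Binder et al. 1997].

## 1 BAYESIAN NETWORKS AND THEIR EXTENSIONS

Fix integers $q\ge2$, $d\ge0$ and $k\ge2$. The observed variables $X=(X_1,\dots,X_N)$ each have $q$ values, some of which may have probability zero. Their joint distribution $p^*$ is the *target*. Write $[n]=\{1,\dots,n\}$ and $X_A=(X_i)_{i\in A}$. Logarithms are natural, $H$ is entropy, $I$ is mutual information, and
$$D(p^*,p)=\sum_x p^*(x)\log\frac{p^*(x)}{p(x)}$$
is cross entropy distance. Pinsker's inequality says that $D$ is at least twice the square of total variation distance.

Let $G$ be a directed acyclic graph on the observed variables, with parent sets $P_i$. Its *in-degree* is $\max_i|P_i|$. Giving $G$ the conditional probabilities of $p^*$ yields a distribution $p_G$, with
$$D(p^*,p_G)=\sum_iH(X_i\mid X_{P_i})-H(X).\tag{1}$$
No other probability tables on $G$ do better.²

For $h\ge1$, an *$h$-extension* is a Bayesian network $Q$ on $X$ and $q$-valued hidden variables $Z=(Z_1,\dots,Z_h)$, in which each $X_i$ has a set $O_i$ of at most $d$ observed parents and a set $S_i$ of at most $k$ hidden parents. A hidden node may have any number of parents and children, and the tables are arbitrary. Write $Q_X$ for the marginal on $X$. A graph or extension *respects the numbering* if every arrow between observed nodes goes from a lower index to a higher one. Every extension respects some numbering.

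**ENTROPY OF AN EXTENSION.** *Let $Q$ be an $h$-extension with $D(p^*,Q_X)<\infty$. Give $(X,Z)$ the distribution $p^*(x)Q(z\mid x)$, and put $B_i=H(X_i\mid X_{O_i},Z_{S_i})$. Then*
$$\sum_iB_i-H(X)\le D(p^*,Q_X)+h\log q.\tag{2}$$

**Proof.** We have $D(p^*,Q_X)=-H(X,Z)-\mathbb E\log Q(X,Z)$, and $H(X,Z)\le H(X)+h\log q$. Expand $-\log Q$ as a sum over nodes. Each hidden node contributes a non-negative term. The term of $X_i$ has expectation at least $B_i$, by Gibbs' inequality. ∎

To compete with $Q$, then, it is enough to find observed parents that predict the $X_i$ about as well as their parents in $Q$ do.

² This identity underlies [Chow & Liu 1968] and §6.2 of [Williamson 2001].

## 2 THE RATE OF EXCHANGE

Some error proportional to $N$ is unavoidable. If the $X_i$ are independent noisy copies of one hidden fair coin, then $K$ of them predict another strictly worse than the coin does. By (1), in-degree $K$ then costs a constant per node. So I define the *advantage* of $h$ hidden nodes over $K$ parents as
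$$\operatorname{Adv}(N,h,K)=\frac1N\sup_{p^*,Q}\Big(\min_G D(p^*,p_G)-D(p^*,Q_X)\Big).$$
Here $Q$ ranges over $h$-extensions with $D(p^*,Q_X)<\infty$, and $G$ over all acyclic graphs of in-degree at most $K$, in any ordering. The advantage is non-negative, non-decreasing in $h$ and non-increasing in $K$.

**EXCHANGE THEOREM.** *Fix $q\ge2$, $d\ge0$ and $k\ge2$.*

*(i) Let $h=h(N)$. If $\limsup_N \log h/\log N<2/k$, then*
$$\lim_{K\to\infty}\limsup_{N\to\infty}\operatorname{Adv}(N,h,K)=0.$$
*Otherwise $\limsup_N\operatorname{Adv}(N,h,K)\ge\log2$ for every fixed $K$.*

*(ii) Let $k\ge3$, $2/k<\beta<1$, $h=\lfloor N^\beta\rfloor$ and*
$$\kappa=\frac{(k-1)\beta-1}{k-2}.$$
*For every $\eta>0$,*
$$\lim_{N\to\infty}\operatorname{Adv}(N,h,N^{\kappa+\eta})=0\qquad\text{and}\qquad\liminf_{N\to\infty}\operatorname{Adv}(N,h,N^{\kappa-\eta})>0.$$

*Both lower bounds hold already with $p^*=Q_X$, binary variables, independent parentless hidden nodes and no arrows between observed nodes.*

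For binary variables even the graph without arrows loses at most $\log2$ per node, so part (i) is an all-or-nothing law. In part (ii), $\kappa$ tends to $1/k$ as $\beta$ decreases to $2/k$. This is the jump to $\sqrt h$.

The upper bounds are proved in §4 and the lower bounds in §5.³

³ The closest general result I know is that of [Sharan et al. 2018]: a memory of length $M/\varepsilon$ gives average error $\varepsilon$ when past and future share at most $M$ nats. Their argument yields $O(h/\varepsilon)$ parents here. The theorem improves on this by a power of $N$ for every $0<\beta<1$, and removes the dependence on $h$ below the threshold. Learning results such as [Arora et al. 2017] and [Bresler et al. 2018] recover more about a hidden-variable model, but assume that it generates the data and has a special form.

## 3 SHARED CAUSES LEAVE SHORT TRACES

Suppose many variables are each correlated with a product of $k$ hidden signs. If they are numerous enough, there will be small groups in which the hidden signs cancel. We need more than cancellation, because the errors may depend on one another and on the signs in any way. We need a group of bounded size whose product has expectation bounded away from zero.⁴

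For signs $s_1,\dots,s_n$ and a tuple $e=(v_1,\dots,v_m)$, write $s^e=s_{v_1}\cdots s_{v_m}$.

**SHORT TRACES.** *Let $k\ge2$ and $\gamma,\alpha\in(0,1]$. Let $L$ be the least even integer with $L\ge3(k+1)/\gamma$, and put $\delta=\frac12(\alpha^2/2)^{2L}$. The following holds for all $n\ge n_0(k,\gamma,\alpha)$.*

*Let $s_1,\dots,s_n\in\{-1,1\}$ and $\psi_i\in[-1,1]$, $i\in\mathcal I$, be jointly distributed random variables, where $\mathcal I$ is finite and $|\mathcal I|\ge n^{k/2+\gamma}$. Suppose each $i$ has a tuple $e_i\in[n]^k$ with $\mathbb E[\psi_is^{e_i}]\ge\alpha$. Then some non-empty $F\subseteq\mathcal I$ satisfies*
$$|F|\le4L\qquad\text{and}\qquad\mathbb E\prod_{i\in F}\psi_i\ge\delta.$$

**Proof.** I shall arrange the variables along the edges of a graph and compare two random walks with the same endpoints. Throughout, $n$ is large in terms of $k,\gamma,\alpha$.

Introduce signs $U_i$ which, conditional on all the given variables, are independent with means $\psi_i$. Write $U^F=\prod_{i\in F}U_i$. Then $\mathbb EU^F=\mathbb E\prod_{i\in F}\psi_i$, and $V_i=U_is^{e_i}$ has mean at least $\alpha$.

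*The graph.* Put $\Delta=n^{\gamma/3}$ and $\alpha_1=\alpha^2/2$. We construct a bipartite multigraph with at most $2n^k$ vertices and at least $\Delta$ times as many edges as vertices. Its vertices are tuples over $[n]$. Each edge has a *label*, a subset of $\mathcal I$ of size one or two, and:

- (a) an edge $uv$ with label $\lambda$ has $\mathbb E[U^\lambda s^us^v]\ge\alpha_1$;
- (b) at each vertex, each index belongs to the labels of at most two incident edges.

If $k$ is even, take both sides to be copies of $[n]^{k/2}$. Join the two halves of $e_i$ by an edge labelled $\{i\}$. The ratio of edges to vertices is at least $n^\gamma/2\ge\Delta$.

If $k=2m+1$, write $e_i=(a_i,t_i,b_i)\in[n]^m\times[n]\times[n]^m$. Choose a maximal $\mathcal I'\subseteq\mathcal I$ in which the pairs $(a_i,t_i)$ are distinct and the pairs $(t_i,b_i)$ are distinct. There are two cases.

First suppose $|\mathcal I'|\le n^{k/2+\gamma/2}$. By maximality, every index shares one of its two pairs with a member of $\mathcal I'$. By symmetry we may assume that at least half the indices share $(a_i,t_i)$. For each such $i$, join $(a_i,t_i)$ to $b_i$ with label $\{i\}$. This uses at most $|\mathcal I'|+n^m\le2n^{k/2+\gamma/2}$ vertices, so the ratio is at least $n^{\gamma/2}/4\ge\Delta$.

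Now suppose $|\mathcal I'|>n^{k/2+\gamma/2}$. For $\mathcal I_t=\{i\in\mathcal I':t_i=t\}$,
$$\sum_{i,j\in\mathcal I_t}\mathbb EV_iV_j=\mathbb E\Big(\sum_{i\in\mathcal I_t}V_i\Big)^2\ge\alpha^2|\mathcal I_t|^2.$$
Hence at least $\alpha_1|\mathcal I_t|^2$ ordered pairs in $\mathcal I_t$ have $\mathbb EV_iV_j\ge\alpha_1$. Summing over $t$ and discarding pairs with $i=j$ leaves at least
$$\alpha_1|\mathcal I'|^2/n-|\mathcal I'|\ge\tfrac12\alpha_1n^{k-1+\gamma}$$
pairs. For each, join the left vertex $(a_i,b_j)$ to the right vertex $(b_i,a_j)$ with label $\{i,j\}$. There are $2n^{k-1}$ vertices, so the ratio again exceeds $\Delta$. Property (a) holds because $s_t^2=1$. For (b), fix a vertex and one member of the ordered pair $(i,j)$. That member determines $t$, and the distinctness of pairs in $\mathcal I'$ then determines the other member.

In every case, repeatedly delete vertices of degree less than $\Delta$. Each deletion removes fewer than $\Delta$ edges, so a non-empty graph of minimum degree at least $\Delta$ remains.

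*The walks.* Let $\pi$ be the distribution on vertices proportional to degree. Let $w$ be an $L$-step random walk started from $\pi$, with first and last vertices $u,v$. Let $\lambda(w)$ be the symmetric difference of its labels. For fixed values of the $U_i$, define
$$(\Phi f)(x)=\frac1{\deg x}\sum_{\text{edges }xy}U^{\lambda(xy)}f(y).$$
This operator is self-adjoint on $L^2(\pi)$, and $\sigma(x)=s^x$ is a unit vector. As $L$ is even, the spectral theorem and Jensen's inequality give $\langle\sigma,\Phi^L\sigma\rangle\ge\langle\sigma,\Phi\sigma\rangle^L$. By (a), $\mathbb E\langle\sigma,\Phi\sigma\rangle\ge\alpha_1$. A second use of Jensen's inequality gives
$$\mathbb E\big[s^us^vU^{\lambda(w)}\big]=\mathbb E\langle\sigma,\Phi^L\sigma\rangle\ge\alpha_1^L.$$

Let $w'$ be a copy of $w$, conditionally independent given $(u,v)$. Both walks are independent of the signs. Let $\mu(u,v)$ be the average of $U^{\lambda(w)}$ over the walk, conditional on its endpoints. By Cauchy–Schwarz,
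$$\mathbb E\,U^{\lambda(w)\triangle\lambda(w')}=\mathbb E\,\mu(u,v)^2\ge\big(\mathbb E[s^us^v\mu(u,v)]\big)^2\ge\alpha_1^{2L}=2\delta.\tag{3}$$

It remains to show that $\lambda(w)=\lambda(w')$ is unlikely. By (b), a step of a random walk meets a given set of at most $2L$ indices with probability at most $4L/\Delta$. So the probability that $w'$ repeats an index is at most $4L^2/\Delta$.

If $w'$ repeats no index and $\lambda(w')=\lambda(w)$, then all its labels lie in $\lambda(w)$. Given $w$, this has probability at most $(4L/\Delta)^L/P_L(u,v)$, where $P_L$ is the $L$-step transition probability. The mean of $1/P_L(u,v)$ is at most the number of vertices. Since $\Delta^L\ge n^{k+1}$,
$$\Pr\big(\lambda(w)=\lambda(w')\big)\le\frac{4L^2}{\Delta}+2n^k\Big(\frac{4L}{\Delta}\Big)^L\le\delta.$$
The non-empty sets $F=\lambda(w)\triangle\lambda(w')$ therefore contribute at least $\delta$ to (3). One of them has $\mathbb EU^F\ge\delta$. ∎

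⁴ Small cancelling groups are the subject of the hypergraph Moore bound: see [Naor & Verstraëte 2008], [Feige 2008], [Guruswami et al. 2022] and [Hsieh et al. 2023]. I take from that literature the devices of halving tuples and, for odd $k$, pairing tuples with a common entry. [Korten et al. 2025] and [Guruswami et al. 2025] show that, at about $n^{k/2}$ outputs, correlation with a local function forces a dependence among logarithmically many outputs, of inverse polynomial strength. Here an extra factor $n^\gamma$ buys constant size and constant strength. The use of signed walks of constant length was suggested by [O'Donnell & Schramm 2019], who refute random systems of $n^{\lceil k/2\rceil+\gamma}$ constraints by local reasoning.

## 4 ADDING ARROWS

### 4.1 Adding Families

Variables can be pairwise independent and yet strongly dependent, in which case every single arrow initially has weight zero. I shall therefore add arrows in groups. The *family* of a node consists of the node and its current parents. For a set $A$ of nodes, write $A^+=A\cup\bigcup_{j\in A}P_j$.

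The procedure has parameters $b$, $T$ and $\tau$. Start from any graph of in-degree at most $d$ that respects the numbering, such as an agent's causal graph or the empty graph. Perform $T$ rounds. In each round, simultaneously for all $i$:

- weigh each $A\subseteq[i-1]$ with $|A|\le b$ by $I(X_i;X_{A^+}\mid X_{P_i})$;
- choose any $A$ whose weight is within $\tau$ of the largest, and replace $P_i$ by $P_i\cup A^+$.

The graph continues to respect the numbering. A round multiplies the size of the largest family by at most $b+1$, so no family ever has more than
$$K=(d+1)(b+1)^T$$
members. The procedure makes no reference to hidden variables.

### 4.2 Replacing Hidden Parents

Short Traces supplies only a small dependence, whereas we want to capture nearly all the information in the hidden parents. The way across this gap is to apply it to the errors of the current network. These errors involve more observed variables in each round. But as long as a node is predicted badly, its error remains correlated with a product of just $k$ hidden signs.⁵

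For use in §4.4 I allow an additional finite-valued variable $Y$, on which all weights are also conditioned. Until then $Y$ may be taken to be constant.

**HIDDEN PARENTS CAN BE REPLACED.** *Let $\gamma,\varepsilon\in(0,1]$. There are $b=b(k,d,\gamma)$ and positive constants $T,\tau,C$, depending only on $q,k,\gamma,\varepsilon$, with the following property. Let $(X,Z,Y)$ have any joint distribution, with $N,h\ge1$. Let $O_i\subseteq[i-1]$ and $S_i\subseteq[h]$ satisfy $|O_i|\le d$ and $|S_i|\le k$. After any run of the procedure,*
$$H(X_i\mid X_{P_i},Y)\le H(X_i\mid X_{O_i},Z_{S_i},Y)+\varepsilon\tag{4}$$
*for all but at most $Ch^{k/2+\gamma}$ indices $i$.*

Note that the number of exceptions does not depend on $N$.

**Proof.** Put $\Lambda=\log(4q/\varepsilon)$ and $\alpha=\varepsilon/(2\Lambda q^k)$. Take $L,\delta,n_0$ from Short Traces, and set
$$b=4L(d+1),\qquad\tau=\delta^2,\qquad T=\lfloor(\log q)/\tau\rfloor+1,\qquad n=\max(qh+1,n_0).$$
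As the $n$ signs take the variables $2\cdot\mathbf 1[Z_v=z]-1$, for each hidden node $v$ and value $z$, together with enough copies of the constant $1$.

At the start of a round, call $i$ *deficient* if (4) fails. Call it *stalled* if it is deficient and all its candidate sets have weight less than $2\tau$. I claim that fewer than $n^{k/2+\gamma}$ nodes are stalled in any round.

Let $i$ be deficient. For a value $x$ of $X_i$ and a state $z$ of $Z_{S_i}$, define the random variables
$$g_i(x)=\Pr(X_i=x\mid X_{P_i},Y),$$
$$\phi_i(x,z)=\log\Big[\big(1-\tfrac\varepsilon4\big)\Pr(X_i=x\mid X_{O_i},Z_{S_i}=z,Y)+\tfrac{\varepsilon}{4q}\Big],$$
$$\psi_{i,z}=\frac1\Lambda\Big(\phi_i(X_i,z)-\sum_xg_i(x)\phi_i(x,z)\Big).$$
Conditional distributions on null events may be chosen arbitrarily. Since $-\Lambda\le\phi_i\le0$, we have $|\psi_{i,z}|\le1$. For fixed $z$, the variable $\psi_{i,z}$ is a function of $X_i,X_{O_i},X_{P_i},Y$ alone.

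As $\log(1-\varepsilon/4)\ge-\varepsilon/2$,
$$\mathbb E\,\phi_i(X_i,Z_{S_i})\ge-H(X_i\mid X_{O_i},Z_{S_i},Y)-\varepsilon/2.$$
As $\exp\phi_i(\cdot,z)$ is a probability distribution, Gibbs' inequality gives
$$-\mathbb E\sum_xg_i(x)\phi_i(x,Z_{S_i})\ge H(X_i\mid X_{P_i},Y).$$
Adding these and using deficiency,
$$\sum_z\mathbb E\big[\psi_{i,z}\mathbf 1[Z_{S_i}=z]\big]\ge\frac{\varepsilon}{2\Lambda}.$$
Some state $z_i$ contributes at least $\alpha$. Write $\psi_i=\psi_{i,z_i}$. The indicator of $Z_{S_i}=z_i$ is a product of at most $k$ factors $(1+s)/2$, and so is an average of products of at most $k$ signs. Padding with constant signs, we obtain $e_i\in[n]^k$ with $\mathbb E[\psi_is^{e_i}]\ge\alpha$.

Suppose the claim fails. Short Traces gives a non-empty set $F$ of at most $4L$ stalled nodes with $\mathbb E\prod_{j\in F}\psi_j\ge\delta$. Let $i$ be its largest member, and put
$$A=O_i\cup\bigcup_{j\in F\setminus\{i\}}\big(\{j\}\cup O_j\big).$$
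Then $A\subseteq[i-1]$ and $|A|\le b$. The variables $\mathcal G=(X_{P_i},X_{A^+},Y)$ determine $\psi_j$ for every $j\in F\setminus\{i\}$. They also determine $g_i$ and $\phi_i(\cdot,z_i)$. If $g'$ is the distribution of $X_i$ given $\mathcal G$, then
$$\big|\mathbb E[\psi_i\mid\mathcal G]\big|=\frac1\Lambda\Big|\sum_x\big(g'(x)-g_i(x)\big)\phi_i(x,z_i)\Big|\le\|g'-g_i\|_{\rm TV}.$$
By the inequalities of Pinsker and Jensen,
$$\delta\le\mathbb E\|g'-g_i\|_{\rm TV}\le\sqrt{\tfrac12I(X_i;X_{A^+}\mid X_{P_i},Y)}.$$
So $A$ has weight at least $2\tau$, and $i$ is not stalled. This contradiction proves the claim.

Parent sets only grow, so a node deficient at the end was deficient in every round. If it was never stalled, its conditional entropy fell by at least $T\tau>\log q$, which is impossible. Hence at most $Tn^{k/2+\gamma}\le Ch^{k/2+\gamma}$ nodes remain deficient. ∎

**ADDING FAMILIES MATCHES EVERY EXTENSION.** *With these parameters, and for any target $p^*$, the procedure returns a graph $G$ of in-degree less than $K$ which contains the initial graph. Simultaneously for all $h\ge1$ and all $h$-extensions $Q$ that respect the numbering,*
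$$D(p^*,p_G)\le D(p^*,Q_X)+\varepsilon N+C'h^{k/2+\gamma}.\tag{5}$$
*The constants $K$ and $C'$ depend only on $q,d,k,\gamma,\varepsilon$.*

**Proof.** We may assume $D(p^*,Q_X)$ is finite. Use the joint distribution of §1, with $Y$ constant. Sum (4), charging $\log q$ for each exception, and apply (1) and (2). The run depends only on $p^*$, so one graph serves for every $Q$. ∎

If $\limsup\log h/\log N<2/k$, we can choose $\gamma$ so that $h^{k/2+\gamma}=o(N)$. Renumbering the nodes to suit $Q$, we obtain the first half of part (i) of the Exchange Theorem.

Suppose in particular that $Q$ is the objective causal network, so that $p^*=Q_X$, and that the numbering extends to an ancestral ordering of $Q$. Then $B_i\le H(X_i\mid X_{[i-1]})$, and (4) gives
$$I(X_i;X_{[i-1]}\mid X_{P_i})\le\varepsilon$$
at all but $Ch^{k/2+\gamma}$ nodes. An agent who knows none of the hidden causes has approximately restored screening off from predecessors at every other node.

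⁵ Correcting a predictor until no test correlates with its errors is the familiar boosting argument; see [Trevisan et al. 2009]. Here the tests for one node are built from the errors at other nodes.

### 4.3 Case Data

**LEARNING FROM FEW CASES.** *Fix $q,d,k,\gamma,\varepsilon$, and let $0<\zeta<1$. Given the numbering and $m=O(\log(2N/\zeta))$ independent cases from any $p^*$, one can construct in $O(mN^{b+1})$ operations a network of in-degree less than $K$ with the following property. With probability at least $1-\zeta$, its distribution satisfies (5), with $2\varepsilon$ in place of $\varepsilon$, for all extensions that respect the numbering.*

**Proof.** There are at most $(qN+1)^K$ states of sets of at most $K$ variables. For any constant $\theta>0$, Hoeffding's inequality shows that $O(\log(2N/\zeta))$ cases estimate all their probabilities to within $\theta$, with probability at least $1-\zeta$.

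Every weight is a signed sum of four entropies of such sets. Entropy is uniformly continuous on a simplex of fixed dimension, so for small $\theta$ every empirical weight is correct to within $\tau/2$. Maximising empirical weights is then a legitimate run of the procedure. Each round examines $O(N^{b+1})$ candidate sets.

For the tables, mix the empirical conditional distributions with the uniform distribution, giving the latter weight $\varepsilon/4$. The logarithmic loss at each node lies in $[0,\Lambda]$. Its empirical mean is at most the empirical conditional entropy plus $\varepsilon/2$. For small enough $\theta$, its true mean is therefore at most $H(X_i\mid X_{P_i})+\varepsilon$. Sum over $i$. ∎

The exponent $b+1$ does not depend on $\varepsilon$.

These bounds also control diagnostic queries. Order the nodes at random, take a uniformly random position, and ask for the distribution of the node in that position given the earlier nodes, whose values are drawn from $p^*$. By the chain rule, the expected cross entropy error of a network $p$ on this query is $D(p^*,p)/N$. By the inequalities of Pinsker and Markov, the chance that any of its answers is out by $0.05$ or more is at most $200D(p^*,p)/N$.

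### 4.4 Many Hidden Nodes

Above the threshold the last term of (5) is too large. We can reduce it by treating a block of hidden variables as known, and then replacing that knowledge by further arrows.⁶

**MORE PARENTS, FEWER EXCEPTIONS.** *Let $k\ge3$ and $\gamma,\varepsilon\in(0,1]$. There is $C''=C''(q,d,k,\gamma,\varepsilon)$ such that, for every target $p^*$, every $h$-extension $Q$ and every integer $1\le\ell\le h$, some graph $G$ of in-degree at most $C''\ell$ satisfies*
$$D(p^*,p_G)\le D(p^*,Q_X)+2\varepsilon N+C''h^{1+\gamma}(h/\ell)^{k-2}.$$

**Proof.** Assume $D(p^*,Q_X)$ is finite, number the nodes to suit $Q$, and use the joint distribution of §1. For each $i$ choose a $k$-tuple of hidden nodes containing $S_i$. Partition the hidden nodes into at most $2h/\ell$ blocks of size at most $\ell$. Classify the observed nodes by the blocks containing the first $k-2$ entries of their tuples. There are at most $(2h/\ell)^{k-2}$ classes.

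Fix a class $\mathcal C$, and let $Y$ consist of the hidden variables in its blocks. Then $H(Y)\le k\ell\log q$. Apply the first proposition of §4.2 with $2$ in place of $k$, taking the last two entries of each tuple as the hidden parents. We obtain sets $P_i\subseteq[i-1]$ of bounded size such that
$$H(X_i\mid X_{P_i},Y)\le B_i+\varepsilon$$
for all but $O(h^{1+\gamma})$ members of $\mathcal C$.

Divide $\mathcal C$ into consecutive runs of length $\lceil k\ell(\log q)/\varepsilon\rceil$, the last possibly shorter. Within a run $i_1<i_2<\cdots$, give $i_t$ the parents
$$P'_{i_t}=P_{i_t}\cup\bigcup_{u<t}\big(\{i_u\}\cup P_{i_u}\big).$$
These precede $i_t$ and number $O(\ell)$. Moreover,
$$H(X_i\mid X_{P'_i})\le H(X_i\mid X_{P_i},Y)+\big[H(Y\mid X_{P'_i})-H(Y\mid X_{P'_i},X_i)\big].$$
Since $P'_{i_t}\cup\{i_t\}\subseteq P'_{i_{t+1}}$, the brackets sum over a run to at most $H(Y)$. Over the class they sum to at most $\varepsilon|\mathcal C|+k\ell\log q$. Thus
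$$\sum_{i\in\mathcal C}H(X_i\mid X_{P'_i})\le\sum_{i\in\mathcal C}B_i+2\varepsilon|\mathcal C|+O(h^{1+\gamma}).$$
Sum over the classes and apply (1) and (2). ∎

In part (ii) of the Exchange Theorem we have $\kappa<\beta$, and it is enough to treat small $\eta$. Take $\ell=\lceil N^{\kappa+\eta/2}\rceil$ and $\gamma=\eta/4$. For large $N$ the in-degree is at most $N^{\kappa+\eta}$, and
$$h^{1+\gamma}(h/\ell)^{k-2}\le N^{1+\beta\gamma-(k-2)\eta/2}=o(N).$$
As $\varepsilon$ is arbitrary, the upper bound in part (ii) follows.

⁶ The second step is the chain rule argument of [Sharan et al. 2018].

## 5 WHERE ARROWS FAIL

Let $Z_1,\dots,Z_h$ be independent fair signs. Give each index $i\in[N]$ a list of $k$ *slots*, and fill every slot independently with a uniformly random hidden node. Let $\chi_i$ be the product of the signs in the slots of $i$. Call $F\subseteq[N]$ *even* if every hidden node fills an even number of its slots. Once the slots are filled, $\prod_{i\in F}\chi_i$ has mean zero unless $F$ is even. In each construction below I fix a suitable filling and take $p^*=Q_X$.

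### 5.1 Parities

**BOUNDED IN-DEGREE FAILS AT THE THRESHOLD.** *Suppose $h\ge N^{2/k-o(1)}$ along a sequence of values of $N$, and fix $K$. Along that sequence there are binary $h$-extensions with $p^*=Q_X$ for which every graph of in-degree at most $K$ has $D(p^*,p_G)\ge(\log2-o(1))N$.*

**Proof.** By leaving some hidden nodes unused we may assume $h\le N/\log N$. The slots of an even set can be paired so that partners hold the same node. So for each fixed $m$, the expected number of even sets of size $m$ is at most
$$N^m(km)^{km/2}h^{-km/2}\le N^{o(1)}.$$
Fix a filling in which at most $N^{o(1)}$ indices belong to even sets of size at most $K+1$, and put $X_i=\chi_i$. Every other $X_i$ is a fair sign independent of any $K$ of the remaining observed variables. Since $H(X)\le h\log2=o(N)$, the result follows from (1). ∎

This completes part (i) of the Exchange Theorem.

### 5.2 Noisy Parities

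Now take $k,\beta,h,\kappa$ as in part (ii). Note that $\beta/2<\kappa<\beta$. Decreasing $\eta$ only strengthens the lower bound, so assume $\kappa-\eta\ge\beta/2$. Put
$$K=\lfloor N^{\kappa-\eta}\rfloor,\qquad K_0=N^{\kappa-\eta/2},\qquad M=\lceil4/\eta\rceil,\qquad r=\lceil(\log N)^2\rceil.$$
For large $N$ we have $\sqrt h\le K_0\le h$ and $MK+r\le K_0$.

At this scale we cannot simply exclude even sets. I shall show instead that, within any given family, a constant amount of noise is likely to destroy all of them.

For $W\subseteq[h]$, a *$W$-piece* is a set of at most $r$ indices in which no hidden node outside $W$ fills exactly one slot. Let $\operatorname{cl}(W)$ be the union of all $W$-pieces.⁷

**CLOSURES ARE SMALL.** *With probability $1-o(1)$ over the filling, $|\operatorname{cl}(W)|\le M|W|$ for every $W$ with $|W|\le K$.*

**Proof.** Suppose this fails for a set $W$ of size $w$. Choose $W$-pieces $F_1,F_2,\dots$ until their union first has more than $Mw$ members. Call the union $F$ and its size $m$. Then $Mw<m\le Mw+r\le K_0$.

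Call a hidden node *new at stage $t$* if it occurs in $F_t$, but is not in $W$ and occurs in no earlier piece. It fills at least two slots of $F_t$, and these belong to indices outside the earlier pieces. Divide the indices first appearing at stage $t$ into *clusters*, the connected components under sharing a node new at stage $t$. This partitions $F$ into $c$ clusters, each of size at most $r$.

Every node outside $W$ that occurs in $F$ is new in exactly one cluster. Call one of its slots in that cluster *primary*, and its other slots in that cluster *secondary*. Call all remaining slots *external*. Let there be $\nu$ primary and $a$ external slots, and so $km-a-\nu$ secondary ones.

Each primary slot has a secondary partner, so there are at least $\nu$ secondary slots. The links from secondary slots to their primary slots connect each cluster, so there are also at least $m-c$ of them. Hence
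$$a+2\nu\le km,\qquad a-c+\nu\le(k-1)m.$$
For $a'=\max(a-c,0)$ it follows that
$$a'+2\nu\le km,\qquad a'+\nu\le(k-1)m.$$
When $a'=0$, the second inequality holds because $\nu\le km/2$. As $m\le K_0$ and $\sqrt h\le K_0\le h$,
$$m^{a-c}h^\nu\le K_0^{a'}h^\nu=\Big(\frac h{K_0}\Big)^{a'+2\nu}\Big(\frac{K_0^2}h\Big)^{a'+\nu}\le h^mK_0^{(k-2)m}.\tag{6}$$

Now fix $w,m,c,a,\nu$ and count the possible descriptions of such a configuration.

- There are at most $h^w\le N^{\eta m/4}$ choices of $W$.
- There are at most $\binom Nm\binom mc c^{m-c}\le(2eN)^mm^{-c}$ choices of $F$ and its clusters.
- There are at most $3^{km}$ ways to assign types to the slots.
- Each secondary slot points to a primary slot in its own cluster, in at most $kr$ ways.
- Each external slot points to a member of $W$ or to a primary slot, in at most $(k+1)m$ ways.

The probability that every non-primary slot holds the node to which it points is $h^{\nu-km}$. By (6), the probability that some description is realised is at most
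$$N^{\eta m/4}(2eN)^m\big(3(k+1)r\big)^{km}m^{a-c}h^{\nu-km}\le\Big(N^{\eta/4+o(1)}\frac{NK_0^{k-2}}{h^{k-1}}\Big)^m.$$
By the definition of $\kappa$, we have $NK_0^{k-2}/h^{k-1}=O(N^{-\eta/2})$. So the probability is at most $N^{-\eta m/5}$ for large $N$, uniformly in the parameters. For each $m\ge1$ there are at most $(km+1)^4$ choices of $w,c,a,\nu$, and the resulting sum tends to zero. ∎

Fix a filling with this property. Put $\Delta=2kM$ and $\rho=1/(2k^2\Delta^2)$. Let $R\subseteq[N]$ contain each index independently with probability $\rho$. Set $X_i=\chi_i$ for $i\in R$, and let $X_i$ be a fresh fair sign otherwise. Given $Z$, the $X_i$ are independent, and $X_i=\chi_i$ with probability $(1+\rho)/2$. This defines an $h$-extension.

**NOISY PARITIES NEED MANY PARENTS.** *For this target, every graph of in-degree at most $K$ has $D(p^*,p_G)\ge(\rho^2/2-o(1))N$.*

**Proof.** Fix $J\subseteq[N]$ with $|J|\le K+1$, and put $J_0=J$. Given $J_t$, let $W_t$ be the set of hidden nodes filling more than $\Delta$ of its slots, and put $J_{t+1}=J_t\cap\operatorname{cl}(W_t)$. Then
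$$|W_t|\le\frac{|J_t|}{2M}\le K,\qquad|J_{t+1}|\le M|W_t|\le\frac{|J_t|}2.$$
At most $1+\log_2N$ of the sets $J_t$ are non-empty. None of them depends on $R$.

Let $\Gamma_t$ be the graph on $J_t$ that joins indices sharing a hidden node outside $W_t$. Its degrees are at most $k\Delta$. Any connected set of $r$ vertices can be traversed by walking round a spanning tree, so there are at most $N(k\Delta)^{2r}$ such sets. The probability that $R$ contains one of them, for some $t$, is at most
$$\xi=(1+\log_2N)N2^{-r}=o(1).$$

Suppose $R$ contains none, and let $F\subseteq R\cap J_t$ be even. Each component of $F$ in $\Gamma_t$ has fewer than $r$ members. If a node outside $W_t$ occurs in a component, then all its slots in $F$ lie in that component, so it fills an even number of slots there. Each component is therefore a $W_t$-piece, and $F\subseteq J_{t+1}$. By induction, the only even subset of $R\cap J$ is empty.

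Conditional on such an $R$, every non-empty product of variables in $X_J$ has mean zero, so $X_J$ is uniform. Taking $J=P_i\cup\{i\}$, we get
$$H(X_i\mid X_{P_i})\ge H(X_i\mid X_{P_i},R)\ge(1-\xi)\log2$$
for every node and every choice of at most $K$ parents. On the other hand, Pinsker's inequality gives $H(X_i\mid Z)\le\log2-\rho^2/2$, so
$$H(X)\le h\log2+N(\log2-\rho^2/2).$$
Since $h=o(N)$, the result follows from (1). ∎

As $\rho$ depends only on $k$ and $\eta$, this proves the lower bound in part (ii), and completes the proof of the Exchange Theorem.

⁷ Closure operations of this general kind are used in proof complexity, for example by [Alekhnovich & Razborov 2001]. The scale $N^\kappa\approx h(h/N)^{1/(k-2)}$ also appears in the analysis of backtracking on random formulas by [Beame et al. 2002].

## 6 CONCLUSION

For variables with boundedly many values, and observed nodes with boundedly many parents of which at most $k$ are hidden, the worst-case contest between hidden nodes and added arrows is decided at $N^{2/k}$ hidden nodes. A fixed power below that point, an agent who knows a suitable ordering can keep her causal graph, add boundedly many arrows per node by conditional mutual information, and come within $\varepsilon$ per variable of every such extension. This holds whatever the source of the dependencies in the target. A fixed power above it, for $k\ge3$, there are extensions that every accurate network on the observed variables needs polynomially many parents to imitate.

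The results have limits. My bound on the in-degree is exponential in a polynomial of $1/\varepsilon$, and I do not know whether a polynomial bound holds. Bounded in-degree keeps the size of a network linear in $N$, but does not by itself make conditional inference fast. The guarantee is for adding families, and does not cover the greedy addition of single arrows. Finally, at $\beta=2/k$ exactly I have shown that the number of parents needed is unbounded, but have not found its rate of growth.
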